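# A decomposition for three-way arrays with dimension-free noise tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leurgans, Ross, and Abel showed how to recover the $F$ terms of a real three-way array when two factor matrices $A$ and $B$ have independent columns and no two columns of the third are collinear. We treat the same model observed with an arbitrary error. Suppose that the columns of the third matrix are unit vectors, at distance at least $\delta$ from one another up to sign. Let $\sigma$ be a known lower bound on the product of the smallest singular values of $A$ and $B$, and let $\varepsilon$ be a known upper bound on the spectral norms of the first two unfoldings of the error. We give a randomized algorithm, polynomial-time in real arithmetic, that estimates every term whenever $\varepsilon\le c\,\sigma\delta$ for an absolute constant $c$. The errors are $O(\varepsilon/\sigma)$ in the third way and $O(\varepsilon/(\sigma\delta))$ in the first two, measured in the bases $A$ and $B$. These bounds contain neither the dimensions, nor $F$, nor the largest singular values. As functions of $\sigma$, $\delta$, and $\varepsilon$, they are optimal up to constant factors.

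**Key words.** array rank, PARAFAC, perturbation bounds, semidefinite programming

**AMS subject classifications.** 15A69, 15A23, 62H25, 90C22

## 1. Introduction

This paper gives a method for estimating the parameters of the trilinear model

$$\mu=\sum_{f=1}^F\alpha_f\times\beta_f\times\gamma_f \tag{1}$$

from a perturbed array $Y=\mu+E$. Leurgans, Ross, and Abel [14, Thm. 4.1] solved the problem for $E=0$, assuming that the $\alpha_f$ are linearly independent, the $\beta_f$ are linearly independent, and no two $\gamma_f$ are collinear. Their method, also associated with Jennrich [10], solves an eigenvalue problem for two linear combinations of the slabs. Its perturbation analyses [3], [7] require an error that is smaller than the signal by a power of the dimension. Ma, Shi, and Steurer [16] removed this loss for symmetric arrays with orthonormal factors.

We remove the loss under the original three conditions. With the notation of the abstract, an error of size $\sigma\delta$ can make the terms unidentifiable. Theorem 4.1 shows that a fixed fraction of this amount can always be tolerated, in polynomial time, when $\sigma$ and $\varepsilon$ are supplied. No orthogonality or incoherence is assumed, and the third way may have far fewer than $F$ levels. The result also holds term by term. The set of directions $\gamma_f$ is estimated without any separation hypothesis, and the accuracy of $\alpha_f$ and $\beta_f$ depends on the separation of $\gamma_f$ alone.

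The method has three parts. A semidefinite program replaces the slabs by symmetric matrices for which every $\gamma_f$ is nearly a joint eigenvalue. Random combinations of long *products* of these matrices then yield a list of candidates for the $\gamma_f$. A second program rejects false candidates and supplies the other two vectors of each term.

Section 2 collects facts about matrices. Section 3 states the assumptions and shows what no method can achieve. Section 4 contains the theorem and the three lemmas behind it, and §5 assembles the algorithm and completes the proof. Section 6 treats arrays with more ways. Earlier work, including the ideas borrowed here, is discussed in §7.

## 2. Facts about matrices

All vectors and matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, $\sigma_F(M)$ for the $F$th largest singular value, and $M^+$ for the Moore–Penrose inverse. The identity is $\mathrm{Id}$, and its columns are $e_f$. Every constant implied by $O(\cdot)$ is absolute. For matrices $S_1,\dots,S_K$ and $z\in\mathbb R^K$, put $S(z)=\sum_k z_kS_k$.

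**Proposition 2.1** (see [5, Prop. 1.3.2]). *If $\begin{pmatrix}P&N\\N^T&Q\end{pmatrix}\succeq0$, then $C=(P^+)^{1/2}N(Q^+)^{1/2}$ satisfies $\|C\|\le1$ and $N=P^{1/2}CQ^{1/2}$.*

**Proposition 2.2** ([19, Thm. 4.1.1]). *Let $M_w$ be finitely many $n$-by-$n$ matrices with $\sum M_wM_w^T\preceq\mathrm{Id}$ and $\sum M_w^TM_w\preceq\mathrm{Id}$. If the $g_w$ are independent standard normal variables, then $\mathbb E\|\sum g_wM_w\|\le\sqrt{2\log 2n}$.*

**Proposition 2.3.** *Let $\|\Delta\|\le\eta\le1/10$. Then $e_fe_f^T+\Delta$ has a unique eigenvalue of largest modulus. It is real and simple, and it has right and left eigenvectors of the form $e_f+O(\eta)$.*

*Proof.* By the Bauer–Fike theorem and continuity, exactly one eigenvalue $\lambda$ lies within $\eta$ of 1, and the others lie within $\eta$ of 0. Hence $\lambda$ is real. A unit eigenvector satisfies $\lambda x=x_fe_f+\Delta x$, so its part orthogonal to $e_f$ has norm $O(\eta)$. The same argument applies to the transpose. □

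Running times count arithmetic operations on real numbers. Square roots, eigenvalue and singular value decompositions, and standard normal samples are taken as exact primitives of polynomial cost. Semidefinite programming is not taken as a primitive; its cost is bounded in §5.3.

## 3. PARAFAC models with error

Let $\mu$ be the $I$-by-$J$-by-$K$ array (1), with factor matrices $A$, $B$, and $\Gamma$. Our only parameterization convention is that $\|\gamma_f\|=1$. The size of each term may be divided between $\alpha_f$ and $\beta_f$ in whichever way is most favorable. The slabs are $\mu_k=AD_kB^T$, where $D_k=\operatorname{diag}(\gamma_1[k],\dots,\gamma_F[k])$.

We measure an error array with slabs $E_k$ by

$$\|E\|_{\rm u}=\max\Big\{\Big\|\sum_kE_kE_k^T\Big\|,\ \Big\|\sum_kE_k^TE_k\Big\|\Big\}^{1/2}.$$

This is the larger spectral norm of the two unfoldings $(E_1\cdots E_K)$ and $(E_1^T\cdots E_K^T)$. It is at most $\|E\|_{\rm Fr}$, and it can be smaller by a factor of $\sqrt{\min(I,J)}$. Our assumptions on $Y=\mu+E$ are the following *recovery conditions*, for given $\sigma,\varepsilon>0$:

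(RC1) $\sigma_F(A)\,\sigma_F(B)\ge\sigma$.

(RC2) $\|E\|_{\rm u}\le\varepsilon$.

For unit vectors let $d(x,y)=\min(\|x-y\|,\|x+y\|)$, and put

$$\delta_f=\min_{g\ne f}d(\gamma_f,\gamma_g),$$

with $\delta_1=1$ if $F=1$. Note that $\delta_f\le\sqrt2$. The first two identifiability conditions of [14] say that RC1 holds for some $\sigma>0$. The third says that every $\delta_f$ is positive.

These quantities limit what can be learned from $Y$.

**Proposition 3.1.** *Fix $\sigma$, $\varepsilon$, a matrix $\Gamma$ with $F\ge2$ unit columns, and an index $f$. There is an array $Y$ that satisfies RC1 and RC2 for two models with third factor matrix $\Gamma$, in which the vectors $\alpha_f$ differ by the angle $\varphi$ given by*

$$\sin\varphi=\min\{\varepsilon/(\sigma\delta_f),\,1/\sqrt2\}.$$

*In both models $A$ and $B$ are multiples of orthogonal matrices. The same $Y$ also satisfies the conditions for a model in which $\gamma_f$ is replaced by any unit vector within distance $\varepsilon/\sigma$ of it.*

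*Proof.* Changing the signs of a pair $\beta_g,\gamma_g$ if necessary, assume that $\|\gamma_f-\gamma_g\|=\delta_f$. Let $Y=\mu$ have $A=B=\sqrt\sigma\,\mathrm{Id}$. Let $\mu'$ have $A=B=\sqrt\sigma R$, where $R$ rotates the plane of $e_f,e_g$ through $\varphi$. Since this rotation preserves $e_fe_f^T+e_ge_g^T$,

$$\mu-\mu'=\sigma\,(e_fe_f^T-Re_fe_f^TR^T)\times(\gamma_f-\gamma_g).$$

The norm of this array is $\sigma\delta_f\sin\varphi\le\varepsilon$. Replacing $\gamma_f$ by $\gamma$ in $\mu$ changes the array by $\sigma\|\gamma-\gamma_f\|$. □

The product in RC1 is also the right measure of near collinearity. Let $A$ and $B$ each have two unit columns with inner product in $[0,1)$. For $x=(1,-1)^T/\sqrt2$ we have $\|Ax\|\|Bx\|=\sigma_2(A)\sigma_2(B)=:\sigma$. Consider the two slabs

$$AB^T,\qquad A\{\operatorname{diag}(\delta,-\delta)+2t\,xx^T\}B^T,\qquad 0\le t\le\delta\le1/4 .$$

They form a model with separation comparable to $\delta$. Up to bounded column scalings, its factor matrices are $AR$ and $BR$, where $R$ is a rotation through an angle of size $\frac12\arctan(t/\delta)$. Yet the array differs from the one at $t=0$ by only $2t\sigma$.

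We next reduce the problem to square slabs. Multiply $Y$ and $\varepsilon$ by $4/\sigma$, and move a scalar between $A$ and $B$, so that $\sigma_F(A),\sigma_F(B)\ge2$.

**Lemma 3.2.** *Suppose that $\varepsilon<1$ after this rescaling. Each of the two unfoldings of $Y$ has exactly $F$ singular values greater than 1. Let $U$ and $V$ contain the corresponding left singular vectors. Then*

$$\|(\mathrm{Id}-UU^T)A\|\le\varepsilon,\qquad\|(\mathrm{Id}-VV^T)B\|\le\varepsilon .$$

*Proof.* The first unfolding of $\mu$ is $AM^T$, where $M$ has columns $\gamma_f\otimes\beta_f$. The matrix $M^TM$ is the entrywise product of $B^TB\succeq4\,\mathrm{Id}$ with $\Gamma^T\Gamma$, which is positive semidefinite with unit diagonal. Thus $M^TM\succeq4\,\mathrm{Id}$, and $\sigma_F(AM^T)\ge4$.

Weyl's inequality gives the first claim and shows that the discarded singular values are at most $\varepsilon$. Hence $\|(\mathrm{Id}-UU^T)AM^T\|\le2\varepsilon$, and $\sigma_F(M)\ge2$ gives the bound for $A$. The argument for $B$ is the same. □

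The slabs $U^TY_kV$ have factor matrices $U^TA$, $V^TB$, and $\Gamma$. After renaming, they form a *reduced model*:

$$I=J=F,\qquad\|A^{-1}\|\le1,\qquad\|B^{-1}\|\le1,\qquad\|E\|_{\rm u}\le\varepsilon. \tag{2}$$

In a reduced model put $u_f=A^{-T}e_f$ and $v_f=B^{-T}e_f$. Then

$$\mu_k^Tu_f=\gamma_f[k]\beta_f,\quad\mu_kv_f=\gamma_f[k]\alpha_f,\quad\sum_fu_fu_f^T\preceq\mathrm{Id},\quad\sum_fv_fv_f^T\preceq\mathrm{Id}. \tag{3}$$

## 4. Decompositions of perturbed arrays

This section states the theorem and proves one lemma for each part of the method.

**Theorem 4.1.** *There are an absolute constant $L$ and a randomized algorithm with the following property. The algorithm receives $Y$, $\sigma$, $\varepsilon$, and $\zeta\in(0,1/2)$, where RC1 and RC2 hold and $\varepsilon\le\sigma/L$. In the model of §2, it runs in time polynomial in $I$, $J$, $K$, $\log(\|Y\|_{\rm Fr}/\varepsilon)$, and $\log(1/\zeta)$. With probability at least $1-\zeta$ it returns at most $F$ triples $(\hat\alpha,\hat\beta,\hat\gamma)$, with $\|\hat\gamma\|=1$, for which the following hold.*

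1. *In the distance $d$, every $\gamma_f$ is within $O(\varepsilon/\sigma)$ of a returned $\hat\gamma$, and every returned $\hat\gamma$ is within $O(\varepsilon/\sigma)$ of some $\gamma_f$.*

2. *Let $f$ be any index with $\varepsilon\le\sigma\delta_f/L$, and put $\eta_f=\varepsilon/(\sigma\delta_f)$. Take the triple whose third vector is nearest to $\gamma_f$ in the distance $d$. After its vectors are multiplied by scalars with product 1,*

$$\|A^+(\hat\alpha-\alpha_f)\|=O(\eta_f),\qquad\|B^+(\hat\beta-\beta_f)\|=O(\eta_f),\qquad\|\hat\gamma-\gamma_f\|=O(\varepsilon/\sigma).$$

*Moreover, $\|\hat\alpha-\alpha_f\|=O(\eta_f)\|A\|$ and $\|\hat\beta-\beta_f\|=O(\eta_f)\|B\|$.*

*If $\varepsilon\le\sigma\min_f\delta_f/L$, then on the same event exactly $F$ triples are returned, one for each term.*

Proposition 3.1 shows that the threshold in part 2 and the error bounds cannot be improved in the worst case, apart from constants. The theorem is proved in §5.2. For the rest of this section the model is reduced.

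### 4.1. Balancing the slabs

A *balancing* of $Y_1,\dots,Y_K$ consists of $F$-by-$F$ matrices $P,Q,N_1,\dots,N_K$, with $P$ and $Q$ symmetric, such that

$$\begin{pmatrix}P&(N_1\cdots N_K)\\ *&\mathrm{Id}_K\otimes Q\end{pmatrix}\succeq0,\qquad\begin{pmatrix}Q&(N_1^T\cdots N_K^T)\\ *&\mathrm{Id}_K\otimes P\end{pmatrix}\succeq0, \tag{4}$$

$$P\preceq2\,\mathrm{Id},\qquad Q+\sum_k\big(Y_k^TPY_k-Y_k^TN_k-N_k^TY_k\big)\preceq2\varepsilon^2\,\mathrm{Id}. \tag{5}$$

A star denotes the block determined by symmetry. The *global program* asks for a balancing $(P,Q,N_k)$ of the $Y_k$ and a balancing $(P',Q',N_k')$ of the $Y_k^T$ such that

$$\begin{pmatrix}P&\mathrm{Id}\\ \mathrm{Id}&Q'\end{pmatrix}\succeq0. \tag{6}$$

All of these conditions are linear matrix inequalities. From a solution form $C_k=(P^+)^{1/2}N_k(Q^+)^{1/2}$, form $C_k'$ likewise, and put

$$S_k=\begin{pmatrix}0&C_k\\C_k^T&0\end{pmatrix}\oplus\begin{pmatrix}0&C_k'\\C_k'^T&0\end{pmatrix}. \tag{7}$$

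**Lemma 4.2.** *The global program is feasible. For every solution, $\sum_kS_k^2\preceq\mathrm{Id}$ and*

$$\lambda_{\max}(S(\gamma_f))\ge1-8\varepsilon^2,\qquad f=1,\dots,F.$$

*Proof.* Take

$$P=\sum_fu_fu_f^T,\qquad Q=\sum_f\beta_f\beta_f^T,\qquad N_k=\sum_f\gamma_f[k]\,u_f\beta_f^T .$$

The quadratic form of the first matrix in (4), at $(x,y_1,\dots,y_K)$, is $\sum_{f,k}(\gamma_f[k]u_f^Tx+\beta_f^Ty_k)^2$. The second matrix is treated in the same way. By (3), the left side of the last inequality in (5) is

$$\sum_{f,k}(Y_k^Tu_f-\gamma_f[k]\beta_f)(Y_k^Tu_f-\gamma_f[k]\beta_f)^T=\sum_kE_k^TPE_k\preceq\varepsilon^2\,\mathrm{Id}.$$

Exchanging the first two ways gives a second balancing, with $Q'=AA^T=P^{-1}$. Thus (6) holds.

Now consider any solution. Proposition 2.1 and (4) give

$$N_k=P^{1/2}C_kQ^{1/2},\qquad\sum_kC_kC_k^T\preceq\mathrm{Id},\qquad\sum_kC_k^TC_k\preceq\mathrm{Id},$$

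and similarly for the $C_k'$. Hence $\sum S_k^2\preceq\mathrm{Id}$. Also $\kappa=\|C(\gamma_f)\|$ and $\kappa'=\|C'(\gamma_f)\|$ are at most 1.

By the second inequality in (4), the expression

$$\nu\big((x_k),y\big)=\Big(\sum_kx_k^TPx_k-2\sum_kx_k^TN_ky+y^TQy\Big)^{1/2}$$

is a seminorm. Since $\|v_f\|\le1$, the inequalities (5) bound both $\nu((Y_kv_f),v_f)$ and $\nu((E_kv_f),0)$ by $\sqrt2\,\varepsilon$. Subtracting and using (3), we obtain $\nu((\gamma_f[k]\alpha_f),v_f)^2\le8\varepsilon^2$. With $x=P^{1/2}\alpha_f$ and $y=Q^{1/2}v_f$, this says that

$$8\varepsilon^2\ge\|x\|^2-2x^TC(\gamma_f)y+\|y\|^2\ge(1-\kappa)\big(\alpha_f^TP\alpha_f+v_f^TQv_f\big).$$

The second balancing gives

$$8\varepsilon^2\ge(1-\kappa')\big(\beta_f^TP'\beta_f+u_f^TQ'u_f\big).$$

Evaluating (6) at $(\alpha_f,-u_f)$ gives $\alpha_f^TP\alpha_f+u_f^TQ'u_f\ge2$. Adding the two displayed inequalities therefore yields $1-\max(\kappa,\kappa')\le8\varepsilon^2$. Finally, $\lambda_{\max}(S(\gamma_f))=\max(\kappa,\kappa')$. □

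The lemma does not assert that the program makes the factors nearly orthogonal. The next lemma needs only the eigenvalue bound, in which the loss is quadratic in $\varepsilon$.

### 4.2. Finding candidates for the third way

**Lemma 4.3.** *Let $S_1,\dots,S_K$ be symmetric $n$-by-$n$ matrices with $\sum S_k^2\preceq\mathrm{Id}$, and let $0<\theta\le1/10$. There is a randomized procedure, polynomial in $n$, $K$, and $\log(1/\theta)$, that returns $z\in\mathbb R^K$ with the following property. For every fixed unit vector $\gamma$ with $\lambda_{\max}(S(\gamma))\ge1-\theta^2$,*

$$\Pr\{\|z-\gamma\|\le4400\,\theta\}\ge c\,n^{-5},$$

*where $c>0$ is absolute.*

*Proof.* We describe the procedure and then analyze it in two stages.

*The procedure.* Put $m=\lceil1/(100\theta^2)\rceil$, so that $m\le1/(50\theta^2)$. Let $M_0=\mathrm{Id}/\sqrt2$ and $M_k=S_k/\sqrt2$. For a word $w\in\{0,\dots,K\}^m$ let $M_w=M_{w_1}\cdots M_{w_m}$. Define

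$$G=\sum_wg_wM_w$$

with independent standard normal coefficients. The covariances of the entries of $G$ are the entries of $(\sum_kM_k\otimes M_k)^m$. This power is computed by repeated squaring, so $G$ can be sampled without listing the words.

Draw two independent copies $G_1,G_2$. Let $x$ be a leading unit right singular vector of $G_1$, and set $h=G_2x/\|G_2x\|$. For $z\in\mathbb R^K$ define

$$\Lambda_z=(1+\|z\|^2)\,\mathrm{Id}-2S(z)=\sum_k(S_k-z_k\mathrm{Id})^2+\Big(\mathrm{Id}-\sum_kS_k^2\Big)\succeq0. \tag{8}$$

Start with $z=0$ and $r=1$. While $r\ge4400\theta$, let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Lambda_z$ with eigenvalue at most $(50r)^2$, and update

$$y=\Pi h,\qquad z_k\leftarrow\frac{y^TS_ky}{\|y\|^2},\qquad r\leftarrow r/2. \tag{9}$$

Return the final $z$. If a denominator vanishes, return 0.

*The random stage.* Fix $\gamma$ and put $H=(\mathrm{Id}+S(\gamma))/2$. Then $0\preceq H\preceq\mathrm{Id}$ and

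$$\|H^m\|\ge1-m\theta^2/2\ge0.99 .$$

Split the coefficient vector of $G_i$ into its component along the unit vector $((1,\gamma)/\sqrt2)^{\otimes m}$ and the orthogonal remainder. This gives

$$G_i=\tau_iH^m+G_i',$$

where $\tau_i$ is standard normal and independent of $G_i'$.

By induction on $m$, the $M_w$ satisfy the hypotheses of Proposition 2.2. With $\ell=\sqrt{2\log2n}$, Jensen's inequality gives $\mathbb E\|G_1'\|\le\mathbb E\|G_1\|\le\ell$. By Markov's inequality, $\|G_1'\|\le1.01\ell$ with probability at least $1/101$. The independent event $\tau_1\ge2.2\ell$ has probability at least a constant times $(2n)^{-4.84}/\ell$, and hence at least a constant times $n^{-5}$. When both events occur, $\|G_1/\tau_1-H^m\|\le0.46$. Consequently

$$\|H^mx\|\ge0.99-2(0.46)>1/15 .$$

Condition on such an $x$. We have $\mathbb E\|G_2'x\|^2\le\mathbb E\|G_2x\|^2\le1$. Thus the events $\|G_2'x\|\le2$ and $\tau_2\ge1530$ occur together with probability bounded below by an absolute constant. In that case $\|G_2x\|\ge100$, and

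$$h=h_0+h_1,\qquad\|h_1\|\le0.02,\qquad0.98\le\|h_0\|\le1.02, \tag{10}$$

where $h_0$ is a multiple of $H^mx$.

Write $\|y\|_z=(y^T\Lambda_zy)^{1/2}$. Since $\Lambda_\gamma=4(\mathrm{Id}-H)$ and $t^{2m}(1-t)\le1/(2m)$ on $[0,1]$, we have $\|H^mx\|_\gamma^2\le2/m\le200\theta^2$. It follows that

$$\|h_0\|_\gamma\le1.02\cdot15\sqrt{200}\,\theta\le220\,\theta. \tag{11}$$

*The deterministic stage.* We show that, under (10) and (11), the update (9) preserves the inequality $\|z-\gamma\|\le r$, which holds initially. The second form of (8), with the triangle and Cauchy–Schwarz inequalities, gives

$$\big|\|y\|_z-\|y\|_\gamma\big|\le\|z-\gamma\|\,\|y\|,\qquad\Big\|\big(y'^T(S_k-\gamma[k]\mathrm{Id})y\big)_k\Big\|\le\|y'\|\,\|y\|_\gamma \tag{12}$$

for all $y,y'$.

Suppose that $\|z-\gamma\|\le r$ and $r\ge4400\theta$. Then $\|h_0\|_\gamma\le r/20$ and $\|h_0\|_z\le1.1r$. Write $y=\Pi h=h_0+s$, where $s=\Pi h_1-(\mathrm{Id}-\Pi)h_0$. The definition of $\Pi$ yields

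$$\|s\|\le0.02+\frac{1.1r}{50r}\le0.05,\qquad\|s\|_z\le50r(0.02)+1.1r=2.1r .$$

Hence $\|s\|_\gamma\le2.2r$ and $\|y\|\ge0.93$. Let $z'$ be the updated vector. Expanding $y^T(S_k-\gamma[k]\mathrm{Id})y$, and using the symmetry of $S_k$ and (12), we find

$$\|y\|^2\,\|z'-\gamma\|\le(\|h_0\|+2\|s\|)\,\|h_0\|_\gamma+\|s\|\,\|s\|_\gamma\le0.17r .$$

Thus $\|z'-\gamma\|\le r/2$. The loop ends after $O(\log(1/\theta))$ steps with $r<4400\theta$. □

### 4.3. Testing a candidate and completing its term

Let $z$ be a unit vector and let $\varepsilon\le\rho\le1/4$. The unknowns of the *local program* at $(z,\rho)$ are two positive semidefinite $F$-by-$F$ matrices $W,W'$ and one positive semidefinite $4F$-by-$4F$ matrix. We regard the last as the covariance matrix of a centered normal vector $(u,b,v,a)$ with four blocks of length $F$. The program maximizes $\mathbb E\,u^Ta$ subject to

$$\mathbb E\|u\|^2\le1,\quad\operatorname{tr}W\le2\varepsilon^2,\quad\sum_k\mathbb E(Y_k^Tu-z_kb)(Y_k^Tu-z_kb)^T\preceq2\rho^2\,\mathbb E\,bb^T+W, \tag{13}$$

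$$\mathbb E\|v\|^2\le1,\quad\operatorname{tr}W'\le2\varepsilon^2,\quad\sum_k\mathbb E(Y_kv-z_ka)(Y_kv-z_ka)^T\preceq2\rho^2\,\mathbb E\,aa^T+W'. \tag{14}$$

This is a semidefinite program. By a *solution* we mean a feasible point whose value is within $0.1$ of the maximum.

A solution determines a triple as follows. Let $\hat a$ and $\hat u$ be right and left eigenvectors of $(\mathbb E\,aa^T)(\mathbb E\,uu^T)$ for its largest eigenvalue, scaled so that $\hat u^T\hat a=1$. Obtain $\hat b$ and $\hat v$ in the same way from $(\mathbb E\,bb^T)(\mathbb E\,vv^T)$. The triple is

$$(\lambda\hat a,\ \hat b,\ z),\qquad\lambda=\hat u^TY(z)\hat v. \tag{15}$$

If either eigenvalue is not simple, use $(0,0,z)$.

**Lemma 4.4.** *Consider a solution of the local program at $(z,\rho)$.*

1. *If $d(z,\gamma_f)\le\rho$ for some $f$, its value is at least $0.9$.*
2. *If its value is at least $0.9$, then $d(z,\gamma_g)\le21\rho$ for some $g$.*
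3. *Suppose that $d(z,\gamma_f)\le\rho$ and that $\eta=\rho/\delta_f$ is below a sufficiently small absolute constant. After multiplication by scalars with product 1, the triple (15) has the form*

$$\big(A(e_f+O(\eta)),\ \ B(e_f+O(\eta)),\ \ \gamma_f+O(\rho)\big).$$

*Proof.* In parts 1 and 3 we may change the signs of $\beta_f$ and $\gamma_f$ together, so that $\|z-\gamma_f\|\le\rho$.

For part 1, let $(u,b,v,a)$ be a standard normal multiple of $(u_f,\beta_f,v_f,\alpha_f)$. By (3),

$$Y_k^Tu_f-z_k\beta_f=(\gamma_f[k]-z_k)\beta_f+E_k^Tu_f .$$

Thus (13) holds with $W=2\sum_kE_k^Tu_fu_f^TE_k$, and (14) holds similarly. This point has value 1.

For the other parts, take any feasible point and introduce the coordinates

$$\tilde u=A^Tu,\qquad\tilde b=B^{-1}b,\qquad\tilde v=B^Tv,\qquad\tilde a=A^{-1}a .$$

Let $p,p',q',q$ be the root-mean-square norms of these four vectors, in that order. The value of the point is $\mathbb E\,\tilde u^T\tilde a\le pq$.

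Multiply the matrix inequality in (13) by $B^{-1}$ on the left and $B^{-T}$ on the right, and take traces. We have $B^{-1}Y_k^Tu=D_k\tilde u+B^{-1}E_k^Tu$ and $\sum_k\mathbb E\|B^{-1}E_k^Tu\|^2\le\varepsilon^2$. Therefore

$$\Delta^2:=\sum_g\mathbb E\|\tilde u_g\gamma_g-\tilde b_gz\|^2=\sum_k\mathbb E\|D_k\tilde u-z_k\tilde b\|^2\le4\rho^2p'^2+6\varepsilon^2 .$$

So $\Delta\le2\rho p'+3\rho$. The triangle inequality gives $|p-p'|\le\Delta$. Since $\rho\le1/4$, it follows that $p'\le2p+2$ and $\Delta\le7\rho(1+p)$. For real $s,t$,

$$\|s\gamma_g-tz\|^2\ge(s^2+t^2)(1-|\gamma_g^Tz|)=\tfrac12(s^2+t^2)\,d(z,\gamma_g)^2 .$$

We conclude that

$$|p-p'|\le7\rho(1+p),\qquad\sum_gd(z,\gamma_g)^2\,\mathbb E(\tilde u_g^2+\tilde b_g^2)\le98\rho^2(1+p)^2. \tag{16}$$

For (14), the analogue of $\Delta$ is at most $2\rho q+3\rho$, and so

$$|q-q'|\le7\rho(1+q),\qquad\sum_gd(z,\gamma_g)^2\,\mathbb E(\tilde v_g^2+\tilde a_g^2)\le98\rho^2(1+q)^2. \tag{17}$$

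If the value is at least $0.9$, then $p\ge0.9$ or $q\ge0.9$. The corresponding inequality gives $\min_gd(z,\gamma_g)\le\sqrt{98}\,(1.9/0.9)\rho\le21\rho$. This proves part 2.

In part 3 we have $d(z,\gamma_g)\ge\delta_f/2$ for $g\ne f$. Thus every feasible point satisfies

$$\sum_{g\ne f}\mathbb E(\tilde u_g^2+\tilde b_g^2)=O(\eta^2)(1+p)^2,\qquad\sum_{g\ne f}\mathbb E(\tilde v_g^2+\tilde a_g^2)=O(\eta^2)(1+q)^2. \tag{18}$$

We must show that neither $p$ nor $q$ is small at a solution. Let $p_*$ and $q_*$ be their maxima over the feasible set. This set is compact, because $p\le\|A\|$ and $q'\le\|B\|$, and (16) and (17) then bound $p'$ and $q$ when $\eta$ is small. The point used in part 1 shows that $p_*,q_*\ge1$.

Condition (13) involves only the law of $(u,b)$, and (14) only that of $(v,a)$. Choose laws attaining $p_*$ and $q_*$, and write each as a linear image of a standard normal vector in $\mathbb R^{2F}$. Identifying the two normal vectors by a suitable orthogonal map makes $\tilde u_f$ and $\tilde a_f$ positively proportional. The resulting joint law is feasible. By (18), its value is at least $(1-O(\eta^2))p_*q_*$.

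For small $\eta$, every solution therefore has $pq\ge0.8\,p_*q_*$, and hence $p,q\ge0.8$. Since $\rho=O(\eta)$, (16) and (17) also give $p'\ge p/2$ and $q'\ge q/2$. By (18), each of the covariance matrices of $\tilde u,\tilde b,\tilde v,\tilde a$ is now a positive multiple of $e_fe_f^T+O(\eta)$.

Finally,

$$(\mathbb E\,aa^T)(\mathbb E\,uu^T)=A\,(\mathbb E\,\tilde a\tilde a^T)(\mathbb E\,\tilde u\tilde u^T)\,A^{-1}.$$

Proposition 2.3 gives $\hat a=tA(e_f+O(\eta))$ and $\hat u=t^{-1}A^{-T}(e_f+O(\eta))$ for some $t\ne0$. The same formulas hold for $\hat b$ and $\hat v$, with $B$ and a scalar $t'$. Also,

$$A^{-1}Y(z)B^{-T}=\operatorname{diag}(\gamma_g^Tz)+O(\varepsilon).$$

The diagonal entries have modulus at most 1, and the $f$th is $1+O(\rho)$. Hence $\lambda tt'=1+O(\eta)$, which proves part 3. □

## 5. The decomposition algorithm

### 5.1. Steps of the algorithm

1. Multiply $Y$ and $\varepsilon$ by $4/\sigma$. Find $F$, $U$, and $V$ as in Lemma 3.2, and replace each $Y_k$ by $U^TY_kV$.
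2. Solve the global program and form the matrices $S_k$ of (7).
3. Run the procedure of Lemma 4.3, with $n=4F$ and $\theta=3\varepsilon$, independently $\lceil c^{-1}n^5\log(F/\zeta)\rceil$ times. Normalize the nonzero outputs.
4. Put $\rho_0=30000\,\varepsilon$. For each candidate $z$, solve the local program at $(z,\rho_0)$. Accept $z$ if the value is at least $0.9$.
5. Put $\rho_1=21\rho_0$. Retain a maximal set of accepted candidates whose pairwise distances $d$ exceed $2\rho_1$.
6. For each retained $z$, solve the local program at $(z,\rho_1)$ and form (15). Return $(\lambda U\hat a,V\hat b,z)$.

### 5.2. Proof of Theorem 4.1

Here $\varepsilon$ denotes the rescaled bound, which is at most $4/L$. We take $L$ large enough that $\theta\le1/10$ and $\rho_1\le1/4$.

By Lemma 4.2, every $\gamma_f$ satisfies the hypothesis of Lemma 4.3. With probability at least $1-\zeta$, step 3 therefore produces, for every $f$, a vector within $13200\,\varepsilon$ of $\gamma_f$. Normalization at most doubles this distance, so there is a candidate within $\rho_0$ of each $\gamma_f$. We assume from now on that this event occurs.

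By Lemma 4.4, these candidates are accepted, and every accepted candidate is within $\rho_1$ of some $\gamma_g$. Two retained candidates cannot both be within $\rho_1$ of the same $\gamma_g$, so at most $F$ are retained. By maximality, every $\gamma_f$ is within $3\rho_1$ of a retained candidate. This proves part 1.

Let $f$ satisfy the hypothesis of part 2. Then $\rho_1/\delta_f=O(\eta_f)=O(1/L)$, so we may assume that $\delta_f>4\rho_1$. A retained $z$ within $3\rho_1$ of $\gamma_f$ is within $\rho_1$ of some $\gamma_g$, and the triangle inequality forces $g=f$. There is consequently exactly one such $z$, and part 3 of Lemma 4.4 applies to it.

Write $A$ again for the factor matrix before projection, so that $\sigma_F(A)\ge2$. After the allowed rescaling, the first returned vector is

$$\hat\alpha=UU^TA(e_f+x),\qquad\|x\|=O(\eta_f).$$

Lemma 3.2 gives $\hat\alpha-\alpha_f=Ax+O(\varepsilon)$. Since $\varepsilon=O(\eta_f)$, $\|A^+\|\le1/2$, and $\|A\|\ge2$, both bounds on $\hat\alpha$ follow. The bounds on $\hat\beta$ are proved in the same way, and the bound on $\hat\gamma$ is part of Lemma 4.4. Undoing the scalar normalizations preserves these bounds. If every $f$ satisfies the hypothesis of part 2, the corresponding $F$ candidates are distinct. The running time is verified next. □

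### 5.3. Cost of the algorithm

Only the semidefinite programs need further comment. The ellipsoid method [8] finds a feasible point, or one within $0.1$ of the optimum, in time polynomial in the size of the program and in the logarithms of the radii of an outer and an inner ball. We bound these radii for the reduced array, for which $\varepsilon\le1\le\|Y\|_{\rm Fr}$.

In the global program, (5) and the triangle inequality for $\nu$ give $\|Q\|^{1/2}\le\sqrt2(\varepsilon+\|Y\|_{\rm Fr})$. Then (4) bounds the $N_k$, and the same bounds hold for the primed matrices. Take the feasible point of Lemma 4.2 and add $\xi\,\mathrm{Id}$ to $P,Q,P',Q'$, where

$$\xi=\frac{\varepsilon^2}{2(1+\|Y\|_{\rm Fr}^2)}.$$

All the inequalities then hold with margin at least $\xi$.

In the local program, taking traces in (13) and (14) and using $\rho\le1/4$ bounds $\mathbb E\|b\|^2$ and $\mathbb E\|a\|^2$ by $O(\|Y\|_{\rm Fr}^2)$. The covariance matrix $(\xi/F)\mathrm{Id}$, with $W=W'=(\varepsilon^2/F)\mathrm{Id}$, is feasible with margin at least $\xi/F$.

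In both programs the logarithms of the radii are thus $O(\log(FK\|Y\|_{\rm Fr}/\varepsilon))$ in absolute value. The algorithm solves one global program and $O(F^5\log(F/\zeta))$ local programs, so its running time is as stated.

## 6. Extensions to more than three ways

Suppose that the terms have the form $\alpha_f\times\beta_f\times\gamma_f^{(3)}\times\cdots\times\gamma_f^{(N)}$, with unit vectors $\gamma_f^{(j)}$. As in [14, §6], merge the last $N-2$ ways by setting $\gamma_f=\gamma_f^{(3)}\otimes\cdots\otimes\gamma_f^{(N)}$. This does not change the first two unfoldings.

**Corollary 6.1.** *Assume RC1 and RC2, and let $0<\delta\le1$. Suppose that for every $f\ne g$ there is a way $j\ge3$ with $d(\gamma_f^{(j)},\gamma_g^{(j)})\ge\delta$. If $\varepsilon\le\sigma\delta/L$, then, with the probability and running time of Theorem 4.1 for the merged array, all $\alpha_f$ and $\beta_f$ are estimated as in part 2 with $\eta_f\le\varepsilon/(\sigma\delta)$. Every $\gamma_f^{(j)}$ is estimated within $O(\varepsilon/\sigma)$ in the distance $d$. The constants do not depend on $N$.*

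*Proof.* For each $j$ we have $|\gamma_f^T\gamma_g|\le|\gamma_f^{(j)T}\gamma_g^{(j)}|$. Hence $\delta_f\ge\delta$, and Theorem 4.1 applies. Unfold the estimate of $\gamma_f$ along way $j$. The result is within $O(\varepsilon/\sigma)$ of a rank-1 matrix of norm 1 with left singular vector $\gamma_f^{(j)}$. Its leading left singular vector therefore has the stated accuracy. □

## 7. Discussion

The closest results under the conditions of [14] are the perturbation analyses of Goyal, Vempala, and Xiao [7] and of Bhaskara, Charikar, Moitra, and Vijayaraghavan [3]. Their tolerances are inverse polynomials in the dimension and the condition numbers. Bhaskara, Charikar, and Vijayaraghavan [4] prove a robust form of Kruskal's theorem [13], also with polynomial losses. To our knowledge, Theorem 4.1 is the first polynomial-time guarantee under the conditions of [14] whose tolerance is within an absolute constant of the limit in Proposition 3.1.

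A fixed pair of slab combinations cannot reach this limit. Take $A=B=\Gamma=\mathrm{Id}$, so that $\sigma=1$ and $\delta_f=\sqrt2$. In the plane spanned by two weight vectors, either some $\gamma_f$ projects to zero or two of the $F$ projected lines are within angle $\pi/F$. In the latter case an error of norm at most $\pi/F$ produces a multiple eigenvalue. Beltrán, Breiding, and Vannieuwenhoven [2] analyze the related numerical instability of pencil methods.

For symmetric arrays with orthonormal factors, Ma, Shi, and Steurer [16] tolerate a constant error in the spectral norm of an unfolding. Their setting is the case $A=B=\Gamma$, $A^TA=\mathrm{Id}$ of our model. Schramm and Steurer [17] give faster spectral methods for orthogonal arrays, and Hopkins, Schramm, and Shi [11] give a robust method that recovers most terms of overcomplete symmetric four-way arrays. The usual reduction to the orthogonal case [1] uses second-order moments and needs independent columns in all three ways. It is unavailable here: we have no such moments, and the separations can be bounded below with only $K=O(\log F)$ slabs.

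Several ideas in the proof come from earlier work. Conditioning a Gaussian contraction on a large component in one direction, and controlling the remainder by matrix concentration, is the rounding argument of [16] and [17]. We apply it to long products of slabs rather than to moments supplied as data or by a relaxation. Our two programs are low-degree moment relaxations in the spirit of [16]. The normalization in Lemma 4.2 is related to Gurvits's operator scaling [9]. The iteration (9) is a matrix analogue of the trimming used in robust mean estimation [6].

Another line of work enlarges the class of exact models. Sivan [18] gives a polynomial-time algorithm under the condition of Lovitz and Petrov [15], which includes Kruskal's condition. Kothari, Moitra, and Wein [12] decompose generic $n$-by-$n$-by-$n$ arrays of rank nearly $2n$. Those results permit dependent columns in all three ways, which ours does not, but they do not give a dimension-free noise tolerance. We do not know whether Theorem 4.1 has an analogue in their range.

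Two limitations should be kept in mind. First, optimality refers to arbitrary errors measured by $\|\cdot\|_{\rm u}$, and better thresholds may be possible for random errors. Second, the constants have not been optimized. In particular, the constant $c$ of Lemma 4.3 is far too small for the algorithm to be run as stated, and we make no claim about its performance on data.
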